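\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\pat}{\mathrm{pat}}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Best-of-Both-Worlds Regret Without the $\ln|\Pi|$ Factor\\
for Contextual Learning with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

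\begin{document}
\maketitle

\begin{abstract}
We study online learning with a directed feedback graph when the player sees a
context and competes with an arbitrary finite class $\Pi$ of policies. For
contextual bandits with gap $\Delta$, the known distribution-free regret bound is
proportional to the star number of $\Pi$ \emph{times} the logarithm of the class
size, whereas the known lower bound involves the star number alone. We close this
gap. We extend the star number to a parameter $\st$ defined for any number of
actions, and give one algorithm whose stochastic regret is
$\tilde O(\alpha\st/\Delta)$ for strongly observable graphs and
$\tilde O(\alpha\st/\Delta+\delta\st/\Delta^2)$ for weakly observable graphs.
Here $\alpha$ and $\delta$ are the independence and weak domination numbers, and
nothing depending on $|\Pi|$ or on the number of contexts is hidden. The algorithm
also tolerates corruption and keeps the usual worst-case rates against adversarial
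contexts and losses. Conversely, for \emph{every} class and \emph{every} optimal
policy, an algorithm with sublinear adversarial regret must pay
$\Omega(\st/\Delta)$ under bandit feedback and $\Omega(\st/\Delta^2)$ under
revealing-action feedback. The algorithm is follow-the-regularized-leader with a
logarithmic barrier on Shannon entropies. Its analysis uses the entropy method
that Gilmer introduced for union-closed families.
\end{abstract}

\section{Introduction}
In \emph{online learning with feedback graphs} \citep{mannor2011}, a player
repeatedly picks one of $K$ actions, and a directed graph $G$ on the actions
determines which losses she then sees. \citet{alon2015} showed that the minimax
regret over $T$ rounds is $\tilde\Theta(\sqrt{\alpha T})$ for strongly observable
graphs and $\tilde\Theta(\delta^{1/3}T^{2/3})$ for weakly observable graphs.
\citet{ito2022} gave best-of-both-worlds (BOBW) algorithms for both classes. These
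keep the minimax rates, and their regret is poly-logarithmic when the losses are
stochastic and the best action has a gap $\Delta$. The key step is a regret bound
in terms of the \emph{Shannon entropies of the player's own distributions}.

Shannon entropy is especially useful when the comparators are numerous, as when the
player sees a context $x_t$ and competes with a class $\Pi$ of maps from contexts
to actions. In this setting even the stochastic half of the picture is incomplete.
A gap between actions does not by itself give regret of order
$\ln|\Pi|/\Delta$ \citep{foster2020}. \citet{foster2021} identified the
obstruction as the \emph{star number} $\st_0$ of \citet{hanneke2015}. With two
actions, regret of order $\st_0/\Delta$ is unavoidable, and
$\tilde O(\st_0\ln|\mathcal F|/\Delta)$ is attainable, where $\mathcal F$ is a
class of mean-loss functions inducing $\Pi$, so that $|\mathcal F|\ge|\Pi|$.

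These two bounds can be far apart, because $\ln|\Pi|$ plays the role of a
dimension. For parities of $m$ bits, or cuts of an $m$-vertex complete graph, they
are of order $m/\Delta$ and at least $m^2/\Delta$. We ask what the true
gap-dependent complexity of a policy class is, and whether a BOBW algorithm can
attain it.

\subsection{Contributions of this study}
We answer both questions with a parameter $\st(\pi)$, the size of the largest star
centered at the policy $\pi$ (Definition~\ref{def:star}). With two actions it
equals $\st_0(\pi)$. In general
$\st_0(\pi)\le\st(\pi)\le\st_0(\pi)\log_2|\Pi|$. Throughout, $\tilde O$ hides only
powers of $\ln(KT)$, and $\delta=0$ for strongly observable graphs.

\begin{theorem}[upper bound, informal]\label{thm:upper-informal}
For every observable graph and every finite class $\Pi$, one algorithm has regret
\[
\tilde O\left(\sqrt{\alpha T\ln|\Pi|}+(\delta\ln|\Pi|)^{1/3}T^{2/3}\right)
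\]
against adversarial contexts and losses. In stochastic environments with gap
$\Delta$ and optimal policy $\pi^*$, whose losses are corrupted by a total amount
$C\ge0$, it has regret
\[
\tilde O\left(\frac{\alpha\st}{\Delta}+\frac{\delta\st}{\Delta^2}
+\left(\frac{C\alpha\st}{\Delta}\right)^{1/2}
+\left(\frac{C^2\delta\st}{\Delta^2}\right)^{1/3}\right),
\qquad \st=\st(\pi^*).
\]
The algorithm is given only $G$, $\Pi$ and $T$.
\end{theorem}

\begin{theorem}[lower bound, informal]\label{thm:lower-informal}
Fix any class $\Pi$, any $\pi^*\in\Pi$, and any algorithm with sublinear
adversarial regret. For large $T$, some stochastic environment with gap $\Delta$
and optimal policy $\pi^*$ forces regret $\Omega(\st(\pi^*)/\Delta)$ under bandit
feedback, and $\Omega(\st(\pi^*)/\Delta^2)$ under revealing-action feedback.
\end{theorem}

\begin{table}[t]
\caption{Regret bounds, omitting powers of $\ln(KT)$. The bound of
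\citet{foster2021} is shown in its distribution-free form. The policy gap
$\Delta_\Pi$ is the excess expected loss of the second-best policy. It can be
arbitrarily small while $\Delta$ stays fixed.}
\label{table:regret}
\centering\small
\begin{tabular}{llll}
\toprule
setting & reference & adversarial & stochastic\\
\midrule
strongly obs., no context & \citet{ito2022} & $\sqrt{\alpha T}$ & $\alpha/\Delta$\\
weakly obs., no context & \citet{ito2022} & $\delta^{1/3}T^{2/3}$ &
 $\delta/\Delta^2+K/\Delta$\\
\midrule
bandit, any $\Pi$ & \citet{foster2021} & -- & $K\st_0\ln|\mathcal F|/\Delta$\\
 & \citet{dann2023} & $\sqrt{KT\ln|\Pi|}$ & $K\ln|\Pi|/\Delta_\Pi$\\
 & \textbf{Theorem~\ref{thm:upper-informal}} & $\sqrt{KT\ln|\Pi|}$ & $K\st/\Delta$\\
 & \textbf{Theorem~\ref{thm:lower-informal}} & $o(T)$ & $\Omega(\st/\Delta)$\\
\midrule
revealing action, any $\Pi$ & \textbf{Theorem~\ref{thm:upper-informal}} &
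 $(\ln|\Pi|)^{1/3}T^{2/3}$ & $\st/\Delta^2$\\
 & \textbf{Theorem~\ref{thm:lower-informal}} & $o(T)$ & $\Omega(\st/\Delta^2)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{table:regret} compares these results with earlier ones. The two theorems
determine the stochastic regret of BOBW algorithms for every class, up to
logarithmic factors, in two basic cases. One is bandit feedback with a bounded
number of actions. The other is revealing-action feedback with any number of
actions. The upper bound is new even without the adversarial requirement. With two
actions, it shows that the minimax regret over stochastic instances with gap
$\Delta$ is $\tilde\Theta(\max_\pi\st_0(\pi)/\Delta)$ at long horizons
(Proposition~\ref{prop:two}). With three actions, the ordinary star number no
longer suffices for BOBW algorithms (Remark~\ref{rem:star}). For constant policies
we have $\st=1$, and we recover the rates of \citet{ito2022} up to logarithmic
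factors.

\begin{remark}
Our results are statistical: the algorithm is not computationally efficient, and we
have not optimized its logarithmic factors. For bandit feedback with many actions, a
factor $K$ remains between the two theorems. The bounds of \citet{foster2021} that
depend on the context distribution, or on the geometry of $\mathcal F$, can be
smaller than ours on particular instances.
\end{remark}

\subsection{Techniques employed in this study}
Without contexts, \citet{ito2022} bound the regret by about
$(\alpha\sum_tH(q_t))^{1/2}$, where $q_t$ is the player's distribution. They then
bound $H(q_t)$ by the probability of avoiding the best action, up to a logarithm.
The second step fails for policies. A distribution can have large entropy even
though all its policies agree with $\pi^*$ on almost all contexts.

We repair this by charging each round only for the entropy that matters at its
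context. We group the policies by their distance from a center policy, and for each
group we split the contexts into regions. The restriction of a random policy to one
region has an entropy $h_j(q)$, and our regularizer is $-\beta\sum_j\ln h_j(q)$.
It acts like Shannon regularization in which each restriction has its own learning
rate, proportional to its current entropy.

The regions come from a covering lemma. Every group contains $N$ policies such that,
on the sampled contexts where all $N$ agree with the center, the group has only
$\exp(\tilde O(\st/N))$ behaviors. The set where they do not all agree grows at most
linearly in $N$. So a region can be likely or have large entropy, but not both, and
the factor $\ln|\Pi|$ disappears.

The lower bound uses an adversary that favors a hidden policy while giving the
player exactly the observations of a stochastic environment. The player can limit
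the advantage of the hidden policy only by exploring many contexts of a star about
$\Delta^{-2}$ times each.

\section{Related work}
BOBW algorithms originate with \citet{bubeck2012}. We use the self-bounding
technique in the form given by \citet{zimmert2021}. For feedback graphs, the
logarithmic factors of \citet{ito2022} were reduced by \citet{dann2023},
\citet{ito2024} and \citet{tsuchiya2024}. The first two of these papers also treat
finite policy classes, in the model of \citet{auer2002}, with bounds that depend on
the policy gap. We borrow from \citet{dann2023} the idea of restarting a procedure
around a candidate chosen from past play. Regularizers that are nonlinear functions
of the entropy were used under full information by \citet{bilodeau2023}.

The product of a disagreement parameter and the logarithm of the class size also
occurs in selective sampling \citep{sekhari2023}. For binary active learning with
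bounded noise, \citet{hanneke2015} avoid such a product by repeatedly querying nearly
identical points from an unlimited unlabeled pool. A regret minimizer has only $T$
contexts and must act on all of them, so this device is not available to us.

Our combinatorial input comes from outside learning theory. \citet{gilmer2022}
showed that taking unions of sparse random sets increases entropy.
\citet{brakensiek2025} used this to remove a similar logarithm of the family size
from sparsification bounds for set families. Their \emph{non-redundancy} is the
two-action star number. The two-action case of our Lemma~\ref{lem:sparse} is due to
them, up to logarithmic factors, and our Lemma~\ref{lem:cover} is a variant of their
decomposition theorem. We need any number of actions, and we need the discarded
coordinates to form a union of disagreement sets, so that the decomposition extends
to unseen contexts. We therefore prove both lemmas in full.

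\section{Problem setting and known results}\label{sec:setting}
The player is given a directed graph $G=(V,E)$ with $|V|=K\ge2$, a horizon
$T\ge2$, and a finite set $\Pi$ of at least two measurable maps from a context space
$\cX$ to $V$. Let $\Nin(v)$ and $\Nout(v)$ be the in- and out-neighborhoods of $v$.
We put $L=\ln(2KT)$, so $L>2$. All constants in $O(\cdot)$ are universal.

In round $t$, the environment chooses $x_t\in\cX$ and $\ell_t:V\to[0,1]$, possibly
depending on all earlier rounds. The player sees $x_t$, chooses $I_t\in V$, and
observes $\ell_t(v)$ for $v\in\Nout(I_t)$. We define
\[
R_T=\max_{\pi\in\Pi}\E\left[\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(\pi(x_t))\big)\right],
\qquad
M_n(\pi)=\sum_{t=1}^n\one[I_t\ne\pi(x_t)].
\]
We say that the \emph{contexts are i.i.d.} if each $x_t$ is drawn from an unknown
law $\cD$, independently of all earlier rounds. The losses may still be adversarial.

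\begin{definition}[\citealp{alon2015}]
The graph is \emph{observable} if every vertex has an in-neighbor. A vertex $v$ of
such a graph is \emph{weakly observable} if $v\notin\Nin(v)$ and
$\Nin(v)\ne V\setminus\{v\}$. The graph is \emph{weakly observable} if it has such a
vertex, and \emph{strongly observable} otherwise.
\end{definition}

We assume that $G$ is observable. Let $D$ be a smallest set containing an
in-neighbor of each weakly observable vertex, and let $\delta=|D|$. Let
$V_{\rm loop}$ be the set of vertices with self-loops. Let $\alpha$ be the
independence number of the subgraph induced by $V_{\rm loop}$, or $1$ if this set
is empty. Thus $\alpha$ is at most the independence number of $G$.

In the \emph{bandit graph}, $\Nout(v)=\{v\}$ for all $v$. In the
\emph{revealing-action graph}, one action, which no policy uses, has
out-neighborhood $V$, and all other actions reveal nothing. The latter graph has
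$\alpha=\delta=1$.

Following \citet{natarajan1989}, a set $\cC$ of policies \emph{shatters}
$W\subseteq\cX$ if there are $f_+,f_-:W\to V$, different at every point, such that
for each $\sigma\in\{\pm\}^W$ some $\pi\in\cC$ satisfies
$\pi(x)=f_{\sigma(x)}(x)$ on $W$.

\begin{definition}\label{def:star}
A \emph{star} centered at $c\in\Pi$ is a family of disjoint nonempty sets
$W_1,\dots,W_N\subseteq\cX$, called \emph{petals}, such that each $W_j$ is shattered
by
\[
\{\pi\in\Pi : \pi=c \text{ on } W_i \text{ for all } i\ne j\}.
\]
We let $\st(c)$ be the largest value of $\sum_j|W_j|$ over all such stars.
\end{definition}

\begin{remark}\label{rem:star}
The ordinary star number $\st_0(c)$ is obtained by allowing only singleton petals.
Keeping one point of each petal gives such a star, and a petal has at most
$\log_2|\Pi|$ points. Hence $1\le\st_0(c)\le\st(c)\le\st_0(c)\log_2|\Pi|$. If the
policies use two actions, a petal can be split into singletons, so
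$\st(c)=\st_0(c)$.

With actions $0,1,2$, take $m$ disjoint blocks of $m$ contexts. Let $\Pi$ consist of
$c\equiv0$ and of all maps that take values in $\{1,2\}$ on one block and vanish
elsewhere. Then $\st_0(c)=m$ and $\st(c)=m^2$. By
Theorem~\ref{thm:lower-informal}, BOBW algorithms pay the larger value.
\end{remark}

\begin{definition}[after \citealp{zimmert2021}]\label{def:sb}
Let $\pi^*\in\Pi$, $\Delta\in(0,1]$ and $C\ge0$. An environment satisfies the
$(\pi^*,\Delta,C)$ \emph{self-bounding constraint} if its contexts are i.i.d.\ and
$R_T\ge\Delta\,\E[M_T(\pi^*)]-C$.
\end{definition}

A \emph{stochastic environment with gap $\Delta$ and optimal policy $\pi^*$} draws
the pairs $(x_t,\ell_t)$ i.i.d., with
$\E[\ell_t(v)-\ell_t(\pi^*(x_t))\mid x_t]\ge\Delta$ for all $v\ne\pi^*(x_t)$. It
satisfies the constraint with $C=0$. If an adversary changes the loss vectors by an
expected total of at most $C/2$ in the maximum norm, the constraint holds with $C$.

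We use the following known results. Entropies are in nats.
\begin{itemize}
\item[(F1)] If $p$ is a distribution on $V$ with $\min_vp(v)\ge\varepsilon$, where
$0<\varepsilon<1/2$, then
$\sum_{v\in V_{\rm loop}}p(v)/p(\Nin(v))\le4\alpha\ln(4K/\varepsilon)$. This is
Lemma~5 of \citet{alon2015}, applied to the subgraph induced by $V_{\rm loop}$.
\item[(F2)] A family of subsets of an $n$-set with VC dimension at most $d$ has at
most $(n+1)^d$ members. A family of maps from an $n$-set to $V$ that shatters no set
of size $d+1$ has at most $(nK^2)^d$ members. These are the lemmas of Sauer and
Natarajan \citep[Lemmas~6.10 and~29.4]{shalev2014}.
\item[(F3)] If a random set $W$ of coordinates is independent of a random vector $Y$
and contains each coordinate with probability at least $1/2$, then
$H(Y_W\mid W)\ge H(Y)/2$. This is Shearer's inequality \citep{chung1986}.
\item[(F4)] If $\xi_t\in[0,1]$ are adapted, with conditional means $\bar\xi_t$, then
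each of $\sum_t\xi_t\le2\sum_t\bar\xi_t+2\ln\frac1\varepsilon$ and
$\sum_t\bar\xi_t\le2\sum_t\xi_t+2\ln\frac1\varepsilon$ holds with probability at
least $1-\varepsilon$. This is Markov's inequality for the supermartingales
$\exp\sum(\xi_t-2\bar\xi_t)$ and $\exp\sum(\bar\xi_t/2-\xi_t)$.
\end{itemize}

Given a center $c\in\Pi$, write $\dis(f)=\{x:f(x)\ne c(x)\}$. A \emph{$c$-union} is
a union of any number of the sets $\dis(\pi)$, $\pi\in\Pi$. A set shattered by $\Pi$
is a star with one petal. A set shattered by the $c$-unions, in the VC sense, is a
star with singleton petals. So (F2) shows that, on any $n\ge1$ contexts,
\begin{equation}\label{eq:count}
\Pi\text{ has at most }(nK^2)^{\st(c)}\text{ restrictions, and the $c$-unions have
at most }(n+1)^{\st(c)}\text{ traces.}
\end{equation}

\section{Preliminary}\label{sec:prelim}
We first describe the follow-the-regularized-leader (FTRL) procedure that the
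algorithm calls. Its inputs are a number $\beta>0$ and a \emph{chart}, which consists
of
\begin{itemize}
\item a finite set $\cE$ of maps $\cX\to V$, and a center $c\in\Pi$;
\item a partition of $\cE$ into at most $2L$ groups $\cE_i$;
\item for each $i$, a partition of $\cX$ into at most $2L$ regions $X_{i,k}$.
\end{itemize}
Empty parts are allowed. The \emph{trivial chart} has $\cE=\Pi$, an arbitrary
center, one group and one region.

The \emph{features} of $f\in\cE$ are
\[
\phi_0(f)=f,\qquad
\phi_{(i,k)}(f)=\begin{cases}f|_{X_{i,k}}&\text{if }f\in\cE_i,\\
c|_{X_{i,k}}&\text{otherwise.}\end{cases}
\]
For a distribution $q$ on $\cE$ and a feature index $j$, let
$h_j(q)=H(\phi_j(f))+1/T$, where $f\sim q$. In round $t$, the procedure computes
\begin{equation}\label{eq:ftrl}
q_t=\argmin_q\Big\{\sum_{\tau<t}\E_{f\sim q}\big[\hat\ell_\tau(f(x_\tau))\big]
+\psi(q)\Big\},
\qquad
\psi(q)=-\beta\sum_j\ln h_j(q),
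\end{equation}
where $\tau$ ranges over the earlier rounds of the current run.

Let $u_t$ be the law of $f(x_t)$ for $f\sim q_t$, and let $m_t=1-u_t(c(x_t))$. The
\emph{active} features and their total entropy are
\[
J_t=\begin{cases}\{(i,k):x_t\in X_{i,k}\}&\text{if }m_t\le1/2,\\
\{0\}&\text{otherwise,}\end{cases}
\qquad
a_t=\sum_{j\in J_t}h_j(q_t).
\]
Let $\mu_U$ be the uniform distribution on $U$. With $\eta_t=a_t/\beta$, the
procedure draws $I_t$ from
\begin{equation}\label{eq:play}
p_t=(1-\gamma_t-\gamma_t')u_t+\gamma_t\mu_V+\gamma_t'\mu_D,
\qquad
\gamma_t=4\eta_t,\quad
\gamma_t'=2\delta\eta_t+\sqrt{\delta\eta_tm_t}.
\end{equation}
The last term of $p_t$ is absent if $\delta=0$. The loss estimate is
$\hat\ell_t(v)=\ell_t(v)\one[v\in\Nout(I_t)]/P_t(v)$, where $P_t(v)=p_t(\Nin(v))$.
Finally, we define
\begin{equation}\label{eq:z}
\kappa=32\alpha L+2\delta+8,\qquad z_t=\kappa\eta_t+5\sqrt{\delta\eta_tm_t}.
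\end{equation}
The player can compute $z_t$. The next lemma shows that it bounds the cost of
round~$t$.

\begin{lemma}\label{lem:ftrl}
Suppose that $16\kappa L\ln(\mathrm e|\cE|)\le\beta\le T$. Run the procedure on an
interval $\cT$ of rounds, where the event $t\in\cT$ is determined before round $t$.
Then $\gamma_t+\gamma_t'\le1/2$ and $z_t\le2$. Conditionally on the history before
the run, every $f\in\cE$ satisfies
\[
\E\Big[\sum_{t\in\cT}\big(\ell_t(I_t)-\ell_t(f(x_t))\big)\Big]
\le10L^3\beta+\E\Big[\sum_{t\in\cT}z_t\Big].
\]
\end{lemma}
This lemma makes no assumption on contexts or losses. Proofs that are not in the
main text are in Appendix~\ref{app}.

\section{Upper bound for observable graphs}\label{sec:upper}
This section proves Theorem~\ref{thm:upper-informal}. The first round is played
arbitrarily. The other rounds form \emph{epochs} $\{n+1,\dots,\min(2n,T)\}$, where
$n=2^r<T$ and $r=0,1,\dots$. Fix an epoch. Let $S=\{x_1,\dots,x_n\}$, and let
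$|A|_n=\sum_{t\le n}\one[x_t\in A]$ for $A\subseteq\cX$.

\paragraph{The chart of a center.}
Let $c\in\Pi$. For $\cC\subseteq\Pi$ and $A\subseteq\cX$, let $\pat(\cC,A)$ be the
number of distinct restrictions of $\cC\cup\{c\}$ to $A$. For $i=0,\dots,r+1$, put
\[
\Pi_i=\{\pi\in\Pi:\lfloor2^{i-1}\rfloor\le|\dis(\pi)|_n<2^i\}.
\]
For $k=0,\dots,r$, let $U_{i,k}$ minimize $\pat(\Pi_i,S\setminus U)$ over all unions
$U$ of at most $2^k$ sets $\dis(\pi)$ with $\pi\in\Pi_i$. Put $U_{i,r+1}=\cX$. The
regions are
\[
X_{i,k}=U_{i,k}\setminus\bigcup_{l<k}U_{i,l},\qquad k=0,\dots,r+1.
\]
For each restriction of $\Pi_i\cup\{c\}$ to $S\cap X_{i,k}$, fix a representative
policy that has this restriction, choosing $c$ whenever possible. The
\emph{surrogate} $\tilde\pi$ of $\pi\in\Pi_i$ is the map that equals, on each
$X_{i,k}$, the representative of $\pi|_{S\cap X_{i,k}}$.

The surrogate agrees with $\pi$ on $S$ and depends only on $\pi|_S$. So the sets
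$\cE_i=\{\tilde\pi:\pi\in\Pi_i\}$ are disjoint. Let $\cE$ be their union. Since
$r+2\le2L$, this defines a chart. By \eqref{eq:count},
\begin{equation}\label{eq:size}
\ln(\mathrm e|\cE|)\le3\st(c)L.
\end{equation}

\paragraph{The algorithm.}
Define
\[
F(s,M)=\kappa s+\sqrt{\kappa sM}+(\delta s)^{1/3}M^{2/3},
\]
and let $C_0\ge48$ be a sufficiently large universal constant. In each epoch, the
algorithm goes through the levels $B=1,2,4,\dots$ until the epoch ends. At level $B$
it sets $\beta=C_0L^2B$ and applies the first rule that fits.
\begin{enumerate}
\item If $\beta>T$, play arbitrarily for the rest of the epoch.
\item If $B\ge F(\ln(\mathrm e|\Pi|),T)$, run the procedure with the trivial chart
for the rest of the epoch.
\item If no $\pi\in\Pi$ satisfies $F(\st(\pi),M_n(\pi))\le B$, go to the next level.
\item Among the policies satisfying this inequality, let $c$ minimize $\st(c)$. Run
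the procedure with the chart of $c$. Go to the next level once the set $\cT$ of
rounds played at this level satisfies
\begin{equation}\label{eq:stop}
\sum_{t\in\cT}z_t+\max_{\pi\in\Pi}\sum_{t\in\cT}\one[\pi(x_t)\ne\tilde\pi(x_t)]
>10L^3\beta .
\end{equation}
\end{enumerate}

\begin{theorem}\label{thm:upper}
In every environment, the algorithm satisfies
$R_T=O\big(L^6F(\ln(\mathrm e|\Pi|),T)\big)$. If the contexts are i.i.d., then for
every $\pi^*\in\Pi$,
\begin{equation}\label{eq:main}
R_T=O\Big(L^6F\big(\st(\pi^*),\E[M_T(\pi^*)]\big)\Big).
\end{equation}
Consequently, the first bound of Theorem~\ref{thm:upper-informal} always holds, and
the second holds under the $(\pi^*,\Delta,C)$ self-bounding constraint.
\end{theorem}

The proof begins with an entropy inequality. For constant policies, it reduces, up
to a logarithm, to the bound on $H(q_t)$ used by \citet{ito2022}.

\begin{lemma}\label{lem:sparse}
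Let $A\subseteq\cX$ with $|A|\le T$, and let $\theta\ge1/T$. If a random $\pi\in\Pi$
satisfies $\Pr[\pi(x)\ne c(x)]\le\theta$ for every $x\in A$, then
$H(\pi|_A)\le25\,\theta\,\st(c)L^2$.
\end{lemma}

A fixed-point argument turns this statement about one distribution into a statement
about a whole set of policies.

\begin{lemma}[covering lemma]\label{lem:cover}
Let $\cC\subseteq\Pi$, $|S|\le T$ and $1\le N\le T$. There is a union $U$ of at most
$N$ sets $\dis(\pi)$, $\pi\in\cC$, such that
$\ln\pat(\cC,S\setminus U)\le50\,\st(c)L^3/N$.
\end{lemma}
\begin{proof}
As $\dis(c)=\emptyset$, we may assume that $c\in\cC$. Put $\theta=L/N$. For
distributions $q,q'$ on $\cC$, define
\[
A_\tau(q)=\Big\{x\in S:\Pr_{\pi\sim q}[\pi(x)\ne c(x)]\le\tau\Big\},
\qquad
g(q,q')=\frac1\theta\int_\theta^{2\theta}H_{\pi\sim q'}\big(\pi|_{A_\tau(q)}\big)\,d\tau .
\]
For each $A\subseteq S$, the length of $\{\tau\in[\theta,2\theta]:A_\tau(q)=A\}$ is
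continuous in $q$. So $g$ is continuous, and it is concave in $q'$. By Kakutani's
fixed-point theorem, some $q$ satisfies $g(q,q)=\max_{q'}g(q,q')$.

Choose $q'$ so that $\pi|_{A_\theta(q)}$ is uniform over all its possible values. The
sets $A_\tau(q)$ increase with $\tau$, so Lemma~\ref{lem:sparse} gives
\[
\ln\pat(\cC,A_\theta(q))\le g(q,q')\le g(q,q)
\le H_{\pi\sim q}\big(\pi|_{A_{2\theta}(q)}\big)\le50\,\theta\,\st(c)L^2 .
\]
Now draw $N$ policies independently from $q$, and let $U$ be the union of their
disagreement sets. Each point of $S\setminus A_\theta(q)$ is missed with probability
at most $\mathrm e^{-\theta N}<1/T$. Hence $S\setminus U\subseteq A_\theta(q)$ with
positive probability.
\end{proof}

The next lemma transfers the chart from past contexts to new ones. Let
$|A|_n'=\sum_{t=n+1}^{2n}\one[x_t\in A]$. If $2n>T$, we extend the context sequence
by independent draws from $\cD$.

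\begin{lemma}\label{lem:sample}
Suppose that the contexts are i.i.d., and fix an epoch. With probability at least
$1-1/T$, the following holds for every $c\in\Pi$ with $\st(c)\le T$. Let $A$ be any
of the sets $U_{i,k}$ with $k\le r$, $\dis(\pi)$, $\dis(\tilde\pi)$ or
$\{x:\pi(x)\ne\tilde\pi(x)\}$ arising from the chart of $c$. Then
\[
\max\{n\cD(A),|A|_n'\}\le2|A|_n+O(\st(c)L^2),
\qquad
|A|_n\le2n\cD(A)+O(\st(c)L^2).
\]
\end{lemma}

We can now bound the active entropy by the probability of leaving the center. A bar
denotes conditional expectation given everything before $x_t$ is drawn.

\begin{proposition}\label{prop:entropy}
On the event of Lemma~\ref{lem:sample}, every round played under rule~4, with center
$c$ and $s=\st(c)$, satisfies
\[
\bar a_t=O(sL^4)\left(\bar m_t+\frac{sL^2}{n}\right).
\]
\end{proposition}
\begin{proof}
Under rule~4 we have $s\le B\le T$, so Lemma~\ref{lem:sample} applies. Let
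$N_{i,k}=\pat(\Pi_i,S\cap X_{i,k})$. The feature $\phi_{(i,k)}$ takes at most
$N_{i,k}$ values.

Some $n=2^r$ policies of $\Pi_i$, or fewer, cover every point of $S$ at which a
policy of $\Pi_i$ differs from $c$. Hence $\pat(\Pi_i,S\setminus U_{i,r})=1$, and so
$N_{i,r+1}=1$. For $k\le r$ we have
\[
2^k\ln N_{i,k}\le100sL^3 .
\]
For $k=0$ this follows from \eqref{eq:count}. For $k\ge1$ it follows from
Lemma~\ref{lem:cover}, because $X_{i,k}$ is disjoint from $U_{i,k-1}$. In particular,
$N_{i,k}\ge2$ implies $2^k=O(sL^3)$. Therefore
\begin{equation}\label{eq:weights}
\sum_{k:N_{i,k}\ge2}2^k(\ln N_{i,k}+L)=O(sL^4).
\end{equation}

If $N_{i,k}=1$, then $h_{(i,k)}=1/T$. Otherwise, we condition on the event
$f\in\cE_i$. A Bernoulli variable of mean $w$ has entropy at most
$w\ln(\mathrm e/w)\le w\ln T+1/T$, so
\[
h_{(i,k)}(q_t)\le q_t(\cE_i)(\ln N_{i,k}+L)+2/T .
\]
For $k\le r$ we have $|U_{i,k}|_n\le2^{k+i}$, so Lemma~\ref{lem:sample} gives
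$n\cD(X_{i,k})=O(2^k(2^i+sL^2))$. Together with \eqref{eq:weights}, this yields
\[
\sum_k\cD(X_{i,k})h_{(i,k)}(q_t)\le\frac2T+O(sL^4)\,q_t(\cE_i)\,\frac{2^i+sL^2}{n}.
\]
For $f\in\cE_i$, Lemma~\ref{lem:sample} also gives
$2^i\le2|\dis(f)|_n+1\le4n\cD(\dis(f))+O(sL^2)$. Moreover,
$\bar m_t=\sum_fq_t(f)\cD(\dis(f))$. Summing over $i$ therefore bounds the
contribution of the features $(i,k)$ as claimed.

Feature $0$ is active with conditional probability at most $2\bar m_t$, by Markov's
inequality. By \eqref{eq:size}, it contributes at most $6sL\bar m_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an epoch, and let $B_{\rm last}$ be the level at which its last round is played.

\emph{Step 1: each level costs $O(L^5B)$.}
Under rule~1, the regret is at most $T<\beta$. Under rule~2, we have
$\kappa\ln(\mathrm e|\Pi|)\le B$, so Lemma~\ref{lem:ftrl} applies. As
$a_t\le\ln(\mathrm e|\Pi|)$, the definition of $F$ gives
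$\sum_tz_t\le B^2/\beta+5\sqrt{B^3/\beta}\le6B$.

Under rule~4, we have $\kappa\st(c)\le B$, so Lemma~\ref{lem:ftrl} applies by
\eqref{eq:size}. The regret against $\pi$ is at most the regret against $\tilde\pi$
plus the number of rounds in which they differ. The left side of \eqref{eq:stop}
grows by at most $3$ per round. So the conditional expected regret at this level is
at most $20L^3\beta+3$.

Summing over the levels reached, the expected regret in the epoch against any fixed
policy is $O(L^5\E[B_{\rm last}])$. Rules~1 and~2 ensure that $B_{\rm last}\le T$ and
$B_{\rm last}\le2F(\ln(\mathrm e|\Pi|),T)$. There are $O(L)$ epochs, which proves the
first claim.

\emph{Step 2: a good event.}
Now let the contexts be i.i.d. For each of the $O(L)$ levels with $\beta\le T$, let
$\cT$ be the set of rounds played at that level under rule~4. Apply (F4) to
$\one[t\in\cT]z_t/2$ and to $\one[t\in\cT,\,I_t\ne c(x_t)]$. Since $p_t\ge u_t/2$,
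the second variable has conditional mean at least $\one[t\in\cT]\bar m_t/2$. Hence,
with probability at least $1-2/T$, the event of Lemma~\ref{lem:sample} holds and all
levels satisfy
\begin{equation}\label{eq:good}
\sum_{t\in\cT}z_t\le2\sum_{t\in\cT}\bar z_t+O(L),
\qquad
\sum_{t\in\cT}\bar m_t\le4\sum_{t\in\cT}\one[I_t\ne c(x_t)]+O(L).
\end{equation}

\emph{Step 3: on the good event, $B_{\rm last}\le2F(\st(\pi^*),M_T(\pi^*))$.}
It suffices to show that the algorithm never leaves a level
$B\ge F(\st(\pi^*),M_T(\pi^*))$. This is clear under rules~1 and~2. Rule~3 does not
apply, since $\pi^*$ satisfies its inequality. So consider rule~4, with center $c$.
Then $s=\st(c)\le\st(\pi^*)$.

Put $M=\max\{M_T(\pi^*),M_n(c),s\}$. Both $F(s,M_T(\pi^*))$ and $F(s,M_n(c))$ are at
most $B$. Using also $\kappa s\le B$ and $\delta\le\kappa$, we get
\begin{equation}\label{eq:budget}
\kappa sM\le B^2,\qquad\delta sM^2\le B^3 .
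\end{equation}
The triangle inequality gives $|\dis(\pi^*)|_n\le M_n(c)+M_n(\pi^*)\le2M$. By
Lemma~\ref{lem:sample},
\[
\sum_{t\in\cT}\one[I_t\ne c(x_t)]\le M_T(\pi^*)+|\dis(\pi^*)|_n'=O(L^2M).
\]
Since $|\cT|\le n$, it follows from \eqref{eq:good} that
$\sum_{t\in\cT}(\bar m_t+sL^2/n)=O(L^2M)$. The Cauchy--Schwarz inequality gives
$\bar z_t\le\kappa\bar a_t/\beta+5\sqrt{\delta\bar a_t\bar m_t/\beta}$. Combining
Proposition~\ref{prop:entropy}, \eqref{eq:good}, \eqref{eq:budget} and
$\beta\ge L^2B$, we obtain
\[
\sum_{t\in\cT}z_t
=O\left(\frac{\kappa sL^4}{\beta}+\sqrt{\frac{\delta sL^4}{\beta}}\right)L^2M+O(L)
=O(L^4B).
\]
Each $\pi$ agrees with $\tilde\pi$ on $S$. So Lemma~\ref{lem:sample} bounds the second
term of \eqref{eq:stop} by $O(sL^2)=O(L^2B)$. These constants do not depend on $C_0$,
and the right side of \eqref{eq:stop} is $10C_0L^5B$. If $C_0$ is large enough,
\eqref{eq:stop} therefore never holds at this level.

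\emph{Step 4: conclusion.}
The complement of the good event contributes at most $2$ to $\E[B_{\rm last}]$. As
$F$ is concave in its second argument, Steps~1 and~3 and Jensen's inequality give
\eqref{eq:main}.

For the consequences, note that
$\sqrt{\delta sM}\le\delta s+(\delta s)^{1/3}M^{2/3}$. Thus
\[
F(s,M)=\tilde O\Big((\alpha+\delta)s+\sqrt{\alpha sM}+(\delta s)^{1/3}M^{2/3}\Big).
\]
Together with $R_T\le T$, this gives the adversarial bound. Under the self-bounding
constraint, $\E[M_T(\pi^*)]\le2\max\{R_T,C\}/\Delta$. Write $\st=\st(\pi^*)$. If
$R_T\le C$, substituting $2C/\Delta$ in \eqref{eq:main} gives the claimed bound.
Otherwise,
\[
R_T=\tilde O\left((\alpha+\delta)\st+\sqrt{\frac{\alpha\st R_T}{\Delta}}
+\left(\frac{\delta\st R_T^2}{\Delta^2}\right)^{1/3}\right).
\]
Solving for $R_T$ gives $R_T=\tilde O(\alpha\st/\Delta+\delta\st/\Delta^2)$.
\end{proof}

\begin{remark}[margin conditions]
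Suppose that the pairs $(x_t,\ell_t)$ are i.i.d., that $\pi^*$ is optimal at every
context, and that for every $\Delta$ the gap at $x_t$ is below $\Delta$ with
probability $O(\Delta^\nu)$. Then Definition~\ref{def:sb} holds for every $\Delta$,
with $C=O(T\Delta^{1+\nu})$. For strongly observable graphs, optimizing over $\Delta$
gives $R_T=\tilde O\big((\alpha\st)^{(1+\nu)/(2+\nu)}T^{1/(2+\nu)}\big)$.
\end{remark}

\begin{remark}[active learning]
Consider classification in which, at every $x$, the label $\pi^*(x)$ is more likely
than any other label by at least $\Delta$. Use the revealing-action graph, with loss
$1/2$ for a wrong prediction and loss $1$ for a label query. The expected number of
queries is at most $2R_T=\tilde O(\st/\Delta^2)$. Output the randomized rule used in
a uniformly random round, with queries replaced by any label. Its expected excess
error is at most $2R_T/T$. So expected excess error $\varepsilon$ is reached with
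$\tilde O(\st/\Delta^2)$ expected labels and $\tilde O(\st/(\Delta^2\varepsilon))$
unlabeled points. \citet{hanneke2015} obtained this order of labels for two classes,
and left open how many unlabeled points suffice.
\end{remark}

\section{Lower bound for every policy class}\label{sec:lower}
This section proves Theorem~\ref{thm:lower-informal} in the following form.

\begin{theorem}\label{thm:lower}
Let $G$ be the bandit graph or the revealing-action graph. Let $\pi^*\in\Pi$,
$s=\st(\pi^*)$ and $0<\Delta\le1/32$. Suppose that an algorithm satisfies
$R_T\le\Delta T/s$ in every environment with i.i.d.\ contexts. Then there is a
stochastic environment with gap $\Delta$ and optimal policy $\pi^*$ in which
\[
R_T\ge2^{-13}\frac{s}{\Delta}\quad\text{(bandit graph)},
\qquad
R_T\ge2^{-14}\frac{s}{\Delta^2}\quad\text{(revealing-action graph)}.
\]
\end{theorem}

\begin{proof}
Take a star $W_1,\dots,W_N$ of size $s$ centered at $\pi^*$, and let $W$ be the union
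of its petals. Let $f_\pm:W\to V$ witness the shattering. For
$\sigma\in\{\pm1\}^{W_j}$, let $\pi_{j,\sigma}\in\Pi$ equal $f_{\sigma(x)}(x)$ on
$W_j$ and $\pi^*$ on $W\setminus W_j$.

In all environments below, $x_t$ is uniform on $W$, and a sign $\xi_t$ determines the
losses:
\[
\ell_t(v)=\begin{cases}
1/2&\text{if }v=\pi^*(x_t),\\
1/2+\Delta\mp\xi_t/4&\text{if }v=f_\pm(x_t)\ne\pi^*(x_t),\\
1&\text{otherwise.}\end{cases}
\]
In the \emph{null environment}, the signs are independent and uniform. It is
stochastic, with gap $\Delta$ and optimal policy $\pi^*$. Write $\Pr_0$ and $\E_0$ for
its law and expectation. Call a round a \emph{probe} if its feedback reveals $\xi_t$.
In all other rounds, the feedback does not depend on $\xi_t$. In the null environment,
a probe has expected regret $\Delta$ for the bandit graph and $1/2$ for the
revealing-action graph. So it suffices to show that the expected number of probes is
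at least $2^{-13}s/\Delta^2$.

Let $b=\lfloor1/(32\Delta)\rfloor\ge1/(64\Delta)$. Let $Z_t(x)$ be the sum of the
signs seen in probes at $x$ up to round $t$, frozen once it reaches $\pm b$. We call
$x$ \emph{open} until that happens. The environment $(j,\sigma)$ differs from the
null environment only when $x=x_t$ is an open point of $W_j$. With $Z=Z_{t-1}(x)$, it
then draws
\[
\Pr[\xi_t=\xi]=\frac{b+\sigma(x)(Z+\xi)}{2(b+\sigma(x)Z)},
\qquad\text{so that}\qquad
\E[\xi_t]=\frac{\sigma(x)}{b+\sigma(x)Z}.
\]
Relative to the null environment, the likelihood ratio of the player's history after
$t$ rounds telescopes to $\prod_{x\in W_j}(1+\sigma(x)Z_t(x)/b)$.

Fix $j$, and draw $\sigma$ uniformly. The likelihood ratio averages to $1$, so the
history has exactly its null law. Given the history and $x_t=x\in W_j$, we have
$\sigma(x)=\pm1$ with probability $(b\pm Z)/(2b)$. It follows that $\xi_t$ has
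conditional mean zero. The player's expected loss is therefore at least $1/2$ in every
round.

The loss of $\pi_{j,\sigma}$ is $1/2$ outside $W_j$. Its conditional mean is at most
$1/2+\Delta$ at points of $W_j$ that are not open. At an open point of $W_j$, at least
one of $f_\pm(x)$ differs from $\pi^*(x)$, so its conditional mean is
\[
\frac12+\sum_{\pm:\,f_\pm(x)\ne\pi^*(x)}\frac{b\pm Z}{2b}
\left(\Delta-\frac1{4(b\pm Z)}\right)
\le\frac12+\Delta-\frac1{8b}\le\frac12-3\Delta .
\]
We average the assumed regret bound over $\sigma$ and sum over the $N\le s$ petals.
This gives
\[
\Delta T\ge\Delta\sum_{t=1}^T\big(4\Pr\nolimits_0[x_t\text{ is open}]-1\big)
\ge\Delta T(4\omega-1),
\]
where $\omega$ is the expected fraction of $W$ that is still open after round $T$ in
the null environment. Thus $\omega\le1/2$, and $\E_0\sum_xZ_T(x)^2\ge sb^2/2$.

In the null environment, a probe increases $\sum_xZ_t(x)^2$ by at most $1$ in
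conditional expectation, and other rounds leave it unchanged. So the expected number
of probes is at least $sb^2/2\ge2^{-13}s/\Delta^2$.
\end{proof}

With two actions, no adversarial guarantee needs to be assumed. The lower bound in the
next statement is a standard testing argument; compare \citet{foster2021}. The
matching upper bound is Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:two}
Let $G$ be the bandit graph with $K=2$, and let $s=\max_{\pi}\st_0(\pi)$. If
$\Delta\le1/32$ and $T\ge s^2/\Delta^2$, then the minimax regret over stochastic
environments with gap $\Delta$ and optimal policy in $\Pi$ is
$\tilde\Theta(s/\Delta)$.
\end{proposition}

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2015)]{alon2015}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren.
Online learning with feedback graphs: Beyond bandits. \emph{COLT}, 2015.
\bibitem[Auer et~al.(2002)]{auer2002}
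P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Bilodeau et~al.(2023)]{bilodeau2023}
B.~Bilodeau, J.~Negrea, and D.~Roy.
Relaxing the i.i.d.\ assumption: Adaptively minimax optimal regret via root-entropic
regularization. \emph{Ann. Statist.}, 2023.
\bibitem[Brakensiek and Guruswami(2025)]{brakensiek2025}
J.~Brakensiek and V.~Guruswami.
Redundancy is all you need. \emph{STOC}, 2025. arXiv:2411.03451.
\bibitem[Bubeck and Slivkins(2012)]{bubeck2012}
S.~Bubeck and A.~Slivkins.
The best of both worlds: Stochastic and adversarial bandits. \emph{COLT}, 2012.
\bibitem[Chung et~al.(1986)]{chung1986}
F.~Chung, R.~Graham, P.~Frankl, and J.~Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{J. Combin. Theory Ser. A}, 1986.
\bibitem[Dann et~al.(2023)]{dann2023}
C.~Dann, C.-Y. Wei, and J.~Zimmert.
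A blackbox approach to best of both worlds in bandits and beyond. \emph{COLT}, 2023.
\bibitem[Foster and Rakhlin(2020)]{foster2020}
D.~Foster and A.~Rakhlin.
Beyond UCB: Optimal and efficient contextual bandits with regression oracles.
\emph{ICML}, 2020.
\bibitem[Foster et~al.(2021)]{foster2021}
D.~Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu.
Instance-dependent complexity of contextual bandits and reinforcement learning:
A disagreement-based perspective. \emph{COLT}, 2021. arXiv:2010.03104.
\bibitem[Gilmer(2022)]{gilmer2022}
J.~Gilmer.
A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055, 2022.
\bibitem[Hanneke and Yang(2015)]{hanneke2015}
S.~Hanneke and L.~Yang.
Minimax analysis of active learning. \emph{JMLR}, 2015.
\bibitem[Ito et~al.(2022)]{ito2022}
S.~Ito, T.~Tsuchiya, and J.~Honda.
Nearly optimal best-of-both-worlds algorithms for online learning with feedback
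graphs. \emph{NeurIPS}, 2022.
\bibitem[Ito et~al.(2024)]{ito2024}
S.~Ito, T.~Tsuchiya, and J.~Honda.
Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and
best-of-both-worlds. \emph{COLT}, 2024.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Mannor and Shamir(2011)]{mannor2011}
S.~Mannor and O.~Shamir.
From bandits to experts: On the value of side-observations. \emph{NeurIPS}, 2011.
\bibitem[Natarajan(1989)]{natarajan1989}
B.~Natarajan.
On learning sets and functions. \emph{Machine Learning}, 1989.
\bibitem[Sekhari et~al.(2023)]{sekhari2023}
A.~Sekhari, K.~Sridharan, W.~Sun, and R.~Wu.
Selective sampling and imitation learning via online regression. \emph{NeurIPS}, 2023.
\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
S.~Shalev-Shwartz and S.~Ben-David.
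\emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem[Tsuchiya and Ito(2024)]{tsuchiya2024}
T.~Tsuchiya and S.~Ito.
A simple and adaptive learning rate for FTRL in online learning with minimax regret
of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. \emph{NeurIPS}, 2024.
\bibitem[Zimmert and Seldin(2021)]{zimmert2021}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
\emph{JMLR}, 2021.
\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:ftrl}}
Each $h_j$ takes values in $[1/T,\ln(\mathrm e|\cE|)]\subseteq[1/T,T]$, and
$1\le|J_t|\le2L$. The assumption on $\beta$ therefore gives
$T^{-2}\le\eta_t\le1/(8\kappa)$. As $\kappa\ge2\delta+4$, it follows that
$\gamma_t+\gamma_t'\le1/8+1/4$ and $z_t\le1/8+5/4$.

\emph{The FTRL inequality.}
Each $h_j$ is positive and concave, so $\psi$ is convex. The term $-\beta\ln h_0$ is
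strictly convex. At a boundary point of the simplex, its derivative toward the uniform
distribution is $-\infty$. Hence $q_t$ is unique and has full support.

Write $y_t(f)=\hat\ell_t(f(x_t))$, and let $D_\psi$ be the Bregman divergence of
$\psi$. There are at most $5L^2$ features, so $\max\psi-\min\psi\le10L^3\beta$. The
standard FTRL bound \citep[Theorem~28.5]{lattimore2020} gives
\begin{equation}\label{eq:standard}
\sum_{t\in\cT}\big(\langle y_t,q_t\rangle-y_t(f)\big)
\le10L^3\beta+\sum_{t\in\cT}
\big(\langle y_t,q_t-q_{t+1}\rangle-D_\psi(q_{t+1},q_t)\big).
\end{equation}

\emph{Splitting the stability term.}
Fix a round, drop the subscript $t$, and write $q'=q_{t+1}$. Let $Q_j$ and $Q_j'$ be
the laws of $\phi_j(f)$ under $q$ and $q'$. From $\ln w\le w-1$, we get
\[
D_\psi(q',q)\ge\sum_j\frac{\beta}{h_j(q)}
\big(h_j(q)-h_j(q')+\langle\nabla h_j(q),q'-q\rangle\big)
=\sum_j\frac{\beta}{h_j(q)}\mathrm{KL}(Q_j'\|Q_j).
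\]
For $j\in J$, let $y^j(f)=\hat\ell(\phi_j(f)(x))$. This is a function of
$\phi_j(f)$. Each $f$ belongs to exactly one group, so
\[
\sum_{j\in J}y^j(f)=y(f)+(|J|-1)\hat\ell(c(x)).
\]
The last term does not depend on $f$. With $\eta^j=h_j(q)/\beta\le\eta$, we obtain
\begin{equation}\label{eq:split}
\langle y,q-q'\rangle-D_\psi(q',q)
\le\sum_{j\in J}\Big(\langle y^j,q-q'\rangle-\frac1{\eta^j}\mathrm{KL}(Q_j'\|Q_j)\Big).
\end{equation}

Let $u^j$ be the law of $\phi_j(f)(x)$ under $q$. For $j\in J$ and $v\in V$, we claim
that
\begin{equation}\label{eq:compare}
u^j(v)\le2u(v),\qquad u^j(v)(1-u^j(v))\le2u(v)(1-u(v)).
\end{equation}
If $j=0$, then $u^j=u$. Otherwise $m\le1/2$. In that case $u^j(v)\le u(v)\le1/2$ for
$v\ne c(x)$, and $u^j(v)\ge u(v)\ge1/2$ for $v=c(x)$. Both inequalities follow.

\emph{Bounding one term.}
We have $p\ge u/2$ and $\min_vp(v)\ge1/(KT^2)$. So (F1) gives
\begin{equation}\label{eq:loop}
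\sum_{v\in V_{\rm loop}}\frac{2u(v)}{P(v)}\le32\alpha L .
\end{equation}
There are two kinds of vertices without a self-loop:
\begin{itemize}
\item If $\Nin(v)=V\setminus\{v\}$, then
$P(v)=1-p(v)\ge\max\{2\eta,(1-u(v))/2\}$.
\item If $v$ is weakly observable, then
$P(v)\ge\gamma'/\delta\ge\max\{2\eta,\sqrt{\eta m/\delta}\}$.
\end{itemize}
Since $0\le\hat\ell(v)\le1/P(v)$, it follows that
$\eta\langle y^j,q\rangle\le32\alpha L\eta+1/2\le1$. Hence
$\eta^j(y^j-\langle y^j,q\rangle)\ge-1$. We use the variational formula for relative
entropy, and then $\mathrm e^{-w}\le1-w+w^2$ for $w\ge-1$. The $j$-th term of
\eqref{eq:split} is at most
\[
\frac1{\eta^j}\ln\E_{f\sim q}\,\mathrm e^{-\eta^j(y^j(f)-\langle y^j,q\rangle)}
\le\eta^j\,\mathrm{Var}_{v\sim u^j}\big(\hat\ell(v)\big)
\le\eta^j\sum_vu^j(v)(1-u^j(v))\hat\ell(v)^2 .
\]
The last inequality uses $\hat\ell\ge0$.

Over the draw of $I_t$, we have $\E[\hat\ell(v)^2]\le1/P(v)$. Also,
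$\sum_vu(v)(1-u(v))\le2m$. By \eqref{eq:compare}, \eqref{eq:loop} and the two lower
bounds on $P(v)$, the expectation of the $j$-th term is at most
\[
\eta^j\sum_v\frac{2u(v)(1-u(v))}{P(v)}
\le\eta^j\Big(32\alpha L+4+4\sqrt{\delta m/\eta}\Big).
\]
Since $\sum_{j\in J}\eta^j=\eta$, the expectation of \eqref{eq:split} is at most
$(32\alpha L+4)\eta+4\sqrt{\delta\eta m}=z-\gamma-\gamma'$.

Finally, $\hat\ell_t$ is unbiased, and
$\langle\ell_t,p_t\rangle\le\langle\ell_t,u_t\rangle+\gamma_t+\gamma_t'$. The event
$t\in\cT$ is determined before round $t$, so taking expectations in
\eqref{eq:standard} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}
Let $s=\st(c)$ and $Y=\dis(\pi)\cap A$. We identify sets with their indicator vectors.
We bound the two terms of $H(\pi|_A)=H(Y)+H(\pi|_A\mid Y)$ separately.

Let $N=\lceil1/(2\theta)\rceil$, so that $(N-1)\theta\le1/2$ and $1/N\le2\theta$. Let
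$(\pi^j,Y^j)$, $j=1,\dots,N$, be independent copies of $(\pi,Y)$.

\emph{The disagreement set.}
This part follows the method of \citet{gilmer2022} and \citet{brakensiek2025}. Let
$U=\bigcup_jY^j$. By \eqref{eq:count}, $H(U)\le sL$.

Order the points of $A$, and put $p_x^j=\Pr[Y_x^j=1\mid Y^j_{<x}]$. For fixed $x$,
these variables are i.i.d.\ with mean at most $\theta$. Given all the prefixes
$Y^j_{<x}$, the probability that $U_x=0$ is $\rho_x=\prod_j(1-p^j_x)$. Considering the
event that exactly one $Y^j$ contains $x$, we get
\[
\rho_x(1-\rho_x)\ge\sum_jp_x^j(1-p_x^j)\prod_{i\ne j}(1-p_x^i)^2 .
\]
By independence and Jensen's inequality, each product has mean at least
$(1-(N-1)\theta)^2\ge1/4$. The binary entropy satisfies $H_2(\rho)\ge2\rho(1-\rho)$.
By the chain rule, and since conditioning reduces entropy,
\[
sL\ge H(U)\ge\sum_x\E[H_2(\rho_x)]\ge\frac N2\sum_x\E[p^1_x(1-p^1_x)].
\]
For $p\in[0,1]$ and $w=\min\{p,1-p\}\le2p(1-p)$, we have
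\[
H_2(p)\le w\ln(\mathrm e/w)\le w\ln(T^2)+T^{-2}\le4Lp(1-p)+T^{-2}.
\]
Hence $H(Y)=\sum_x\E[H_2(p_x^1)]\le16\theta sL^2+1/T\le17\theta sL^2$.

\emph{The actions on the disagreement set.}
Let $W_j'=Y^j\setminus\bigcup_{i\ne j}Y^i$. Given $Y^j$, this set is independent of
$\pi^j$, and it contains each point of $Y^j$ with probability at least $1/2$. On
$A\setminus Y^j$ we have $\pi^j=c$. So (F3) gives
\[
H\big(\pi^j|_{W_j'}\mid Y^1,\dots,Y^N\big)\ge\tfrac12H(\pi|_A\mid Y).
\]
Now fix the values of $Y^1,\dots,Y^N$. Let
$\cC_j=\{\pi\in\Pi:\dis(\pi)\cap A=Y^j\}$, and let $W_j$ be a largest subset of $W_j'$
that $\cC_j$ shatters. For $i\ne j$, the set $W_i'$ is disjoint from $Y^j$, so the
policies in $\cC_j$ agree with $c$ on it. The nonempty sets $W_j$ therefore form a star
centered at $c$, and $\sum_j|W_j|\le s$.

By (F2), $\cC_j$ has at most $(TK^2)^{|W_j|}$ restrictions to $W_j'$. Summing over $j$
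and averaging over $Y^1,\dots,Y^N$, we obtain $\frac N2H(\pi|_A\mid Y)\le2sL$. Thus
$H(\pi|_A\mid Y)\le8\theta sL$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}
For $s\in\{1,\dots,T\}$, we define a family $\mathcal A_s$ of sets that does not depend
on the sample. Choose $c\in\Pi$ with $\st(c)=s$, any $c$-unions $U_0,\dots,U_r$, and any
policies $\pi,\pi_0,\dots,\pi_{r+1}\in\Pi$. Put $U_{r+1}=\cX$, and let $f$ equal $\pi_k$
on $U_k\setminus\bigcup_{l<k}U_l$. The family $\mathcal A_s$ consists of all sets $U_0$
and $\{x:\pi(x)\ne f(x)\}$ obtained in this way. It contains all the sets in the lemma
for centers with $\st(c)=s$. We ignore values of $s$ for which it is empty.

On $2n$ given contexts, the trace of such a set is determined by the restrictions of
$r+4$ policies, including $c$, and by the traces of $r+1$ $c$-unions. The possible
traces of $c$-unions depend only on the restriction of $c$. By \eqref{eq:count},
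$\mathcal A_s$ has at most $\Gamma_s$ traces, where $\ln\Gamma_s=O(sL^2)$. Let
\[
\Xi_s=\max_{A\in\mathcal A_s}\max\big\{|A|_n'-2|A|_n,\ |A|_n-2|A|_n'\big\}.
\]
For each $t\le n$, swap $x_t$ and $x_{n+t}$ independently with probability $1/2$. This
preserves the law of the contexts. Fix the contexts before the swaps, and fix a trace.
The contribution of one pair to either difference is $0$, or $-1$, or uniform on
$\{1,-2\}$. Since $(\mathrm e^{1/3}+\mathrm e^{-2/3})/2\le1$, we get
$\E[\mathrm e^{\Xi_s/3}]\le2\Gamma_s$.

By Jensen's inequality, the same bound holds for
$\Xi_s'=\E[\Xi_s\mid x_1,\dots,x_n]$. The variable $\Xi_s'$ bounds both
$n\cD(A)-2|A|_n$ and $|A|_n-2n\cD(A)$ for all $A\in\mathcal A_s$. By Markov's inequality
and a union bound, with probability at least $1-1/T$,
\[
\max\{\Xi_s,\Xi_s'\}\le3\ln(4T^2\Gamma_s)=O(sL^2)\qquad\text{for all }s\le T .
\]
This proves the lemma. \qed

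\subsection{Proof of Proposition~\ref{prop:two}}
Since $\st=\st_0$ when $K=2$, the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, take a star with $s$ singleton petals and center $\pi^*$. Consider
the null environment from the proof of Theorem~\ref{thm:lower}. If the regret there is
at least $s/(64\Delta)$, we are done. Otherwise, some $x\in W$ is probed at most
$1/(64\Delta^2)$ times in expectation.

Change the mean of the signs at $x$ to $\pm8\Delta$, so that the action other than
$\pi^*(x)$ has mean loss $1/2-\Delta$. The new environment, with law $\Pr_1$, is
stochastic with gap $\Delta$. Its optimal policy is in $\Pi$, by the definition of a
star. Each probe at $x$ contributes $-\frac12\ln(1-64\Delta^2)\le64\Delta^2$ to the
relative entropy of the player's history under $\Pr_0$ with respect to $\Pr_1$. So this
relative entropy is at most $1$. The Bretagnolle--Huber inequality
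\citep[Theorem~14.2]{lattimore2020} gives, for every $t$,
\[
\Pr\nolimits_0[I_t\ne\pi^*(x)\mid x_t=x]+\Pr\nolimits_1[I_t=\pi^*(x)\mid x_t=x]
\ge\frac1{2\mathrm e}.
\]
The regrets in the two environments therefore sum to at least
$\Delta T/(2\mathrm es)\ge s/(2\mathrm e\Delta)$. \qed

\end{document}
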